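# Rate-Optimal Stopping of a Stationary Mixing Sequence with Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the selection, by a stopping rule, of a large value among $n$ non-negative observations whose law is unknown. For independent observations, Goldenshluger and Zeevi gave rules whose relative regret over Gumbel-type and reverse-Weibull-type classes is minimax up to logarithmic factors. We remove these factors, the tuning to the class, and the assumption of independence. One rule, which only compares observations with medians of block maxima, attains the minimax rate over both families of classes. It does so for stationary sequences that are independent, finitely dependent, or strongly mixing at an exponential or polynomial rate. The matching lower bounds hold even when the law is known. For marginals with a slowly varying tail quantile function, we give a necessary and sufficient condition on the mixing rate for uniform first order optimality. The same rule is first order optimal for each bounded stationary sequence, with no mixing assumption.

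**Keywords:** optimal stopping, relative ranks, minimax regret, strong mixing, block maxima, clustering of extremes.

## 1 Introduction

**Background and problem formulation.** Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of non-negative random variables with $0<\mathrm EX_1<\infty$. Its law $\mathrm P$ is unknown, and so is its marginal distribution $G$. The values $X_1,\dots,X_n$ are revealed in order, and one of them must be accepted when it appears. Write $M_n=\max_{1\le t\le n}X_t$. The *relative regret* of a stopping time $\tau\in\{1,\dots,n\}$ is
$$
\mathcal R_n[\tau;\mathrm P]:=\frac{\mathrm E[M_n-X_\tau]}{\mathrm EM_n}.
$$
A rule is *first order optimal* if this quantity tends to zero. For a family of laws $\mathcal P$ put $\mathcal R_n[\tau;\mathcal P]:=\sup_{\mathrm P\in\mathcal P}\mathcal R_n[\tau;\mathrm P]$ and
$$
\mathcal R_n^\circ[\mathcal P]:=\sup_{\mathrm P\in\mathcal P}\inf_\tau\mathcal R_n[\tau;\mathrm P]\ \le\ \mathcal R_n^*[\mathcal P]:=\inf_\tau\mathcal R_n[\tau;\mathcal P].
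$$
Thus $\mathcal R_n^*$ is the minimax regret, and $\mathcal R_n^\circ$ is the worst regret of an observer who knows the law. A rule is *rate-optimal* on $\mathcal P$ if its regret on $\mathcal P$ is $O(\mathcal R_n^*[\mathcal P])$.

Our starting point is Goldenshluger and Zeevi (2022), cited below as GZ with the numbering of its March 2019 version. That paper treats independent observations with a continuous distribution. It applies the rule of Gusein-Zade (1966), which aims at one of the $k$ best observations. For suitable $k$ this rule is first order optimal in the Gumbel and reverse-Weibull domains of attraction. On classes $\mathcal G_\beta(A)$ and $\mathcal W_\alpha(A)$ within these domains, with $k$ tuned to $\beta$ or $\alpha$, its regret is at most of order
$$
\frac{A\ln\ln\ln n}{(\ln n)^\beta}\qquad\text{and}\qquad A\Big(\frac{\ln n}{n}\Big)^{1/\alpha}. \tag{1}
$$
The lower bounds stated there are of order $A(\ln n)^{-\beta}$ and $An^{-1/\alpha}$. Kim, Grebennikova and Perchet (2026) remove the extra factors in one-parameter models, including the exponential and bounded power families. For arbitrary unknown distributions, no rule can guarantee asymptotically more than a fraction $1/e$ of $\mathrm EM_n$ (Correa et al., 2022).

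For dependent sequences with known law, Kühne and Rüschendorf (2003a, 2003b) approximate the optimal rule through Poisson and Poisson cluster limits. Kohler and Walk (2013) allow an unknown stationary ergodic law, but their horizon is fixed and their rule learns from an increasingly long history. We know of no earlier minimax rates for the present problem under dependence.

The difficulty is that large values may arrive in clusters of unknown length. The $k$ best observations can then form a single cluster and offer only one opportunity to stop. A rule has to learn how often a level is revisited, which the marginal distribution does not determine.

**Main contributions.** Suppose the strong mixing coefficients are bounded by a sequence $\mu$, and set
$$
L_n:=\min_{k\ge1}\{k+n\mu(k)\}. \tag{2}
$$
This is, in order of magnitude, the longest duration that $\mu$ permits for a cluster occurring about once in $n$ steps. Under independence $L_n=1$. We construct one rule $\hat\tau$, depending only on $n$, with the following properties.

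1. Suppose $L_n\le n^{1-\kappa}$ for some $\kappa>0$, as holds for large $n$ whenever $\mu$ decays at least polynomially. Then $\hat\tau$ is rate-optimal for marginals in $\mathcal G_\beta(A)$. It is rate-optimal for marginals in $\mathcal W_\alpha(A)$ if $\alpha\ge1$, and for every $\alpha$ under a mild regularity condition on $\mu$. The minimax rates are
$$
\min\Big\{1,\frac{A\ln(1+L_n)}{(\ln n)^\beta}\Big\}\qquad\text{and}\qquad A\Big(\frac{L_n}{n}\Big)^{1/\alpha}+\mu(n).
$$
The case $\mu\equiv0$ removes both logarithmic factors in (1).

2. Let the tail quantile function $U$ of $G$ be slowly varying, and let $\mu(k)\to0$. First order optimality, uniformly over laws with marginal $G$ and mixing rate $\mu$, is possible exactly when $U(n/L_n)/U(n)\to1$. In that case $\hat\tau$ achieves it. For an individual bounded stationary sequence, first order optimality of $\hat\tau$ requires no mixing.

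3. For an individual sequence with extreme value index $\gamma<1$, a positive extremal index and sufficiently fast polynomial mixing, the regret of $\hat\tau$ is within a constant factor of the optimal regret for that sequence.

**Organization of the paper.** Section 2 defines the rule and gives two bounds on the selected value. Section 3 states the main results, and Section 4 gives examples and limitations. Section 5 contains the proofs.

**Notation and conventions.** The strong mixing coefficient $\mu_{\mathrm P}(k)$ is the supremum of $|\mathrm P(B\cap F)-\mathrm P(B)\mathrm P(F)|$ over $B\in\sigma(X_t,t\le0)$ and $F\in\sigma(X_t,t\ge k)$. The law is *strongly mixing* if $\mu_{\mathrm P}(k)\to0$.

A *mixing rate* is any non-increasing sequence $\mu(1),\mu(2),\dots$ in $[0,1]$. For real $x>0$ we put $\mu(x)=\mu(\lceil x\rceil)$. We write $\mathcal P(\Sigma,\mu)$ for the stationary laws with marginal in $\Sigma$ and $\mu_{\mathrm P}\le\mu$.

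Marginals may have atoms. We set $U(t)=\inf\{x:1-G(x)\le1/t\}$ for $t>1$, and $U(t)=0$ for $t\le1$. Positive constants $c,C$ may change from line to line.

## 2 The Proposed Stopping Rule

Let $n\ge2$, $J=\lfloor\log_2n\rfloor-1$ and $N=2^J$, so that $n/4<N\le n/2$. The first $N$ observations are used only to compute thresholds.

For $j=0,\dots,J$, divide $X_1,\dots,X_N$ into $2^j$ consecutive blocks of length $b_j=2^{J-j}$. Let $T_j$ be the $\lceil 2^j/2\rceil$-th largest of the block maxima. Then $T_j\ge y$ exactly when at least half of the blocks reach the level $y$. Merging blocks in pairs cannot reduce this proportion, so
$$
T_0\ge T_1\ge\dots\ge T_J.
$$

Each threshold is used during its own time window. Define
$$
\ell_j:=\min\big\{l\ge1:\ j\in\{l-1,\ \lfloor J/l\rfloor,\ J+1-l\}\big\},\qquad w_j:=\Big\lfloor\frac{N}{5\ell_j^2}\Big\rfloor .
$$
Each value $l$ occurs at most three times among the $\ell_j$, so $\sum_jw_j\le\pi^2N/10\le n-N$. Apart from this, we use only the bounds
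$$
\ell_j\le j+1,\qquad \ell_{\lfloor J/l\rfloor}\le l,\qquad \ell_{J-i}\le i+1. \tag{3}
$$
Let $W_0,\dots,W_J$ be consecutive intervals of lengths $w_0,\dots,w_J$, starting at time $N+1$.

> **The rule $\hat\tau$.** Stop at the first time $t$ that lies in some window $W_j$ and satisfies $X_t\ge T_j$. If there is no such time, stop at $n$.

The rule uses only comparisons. In the absence of ties it is a function of the relative ranks.

We measure the selected value against lower quartiles of maxima. Put
$$
q(b):=\max\{y:\mathrm P(M_b\ge y)\ge3/4\},\qquad q_j:=q(b_j).
$$

**Proposition 1.** *For each integer $r\ge1$ there is a constant $C_r$ such that, for all $n\ge2$, all stationary laws with $\mu_{\mathrm P}\le\mu$, and all $0\le j\le J$,*
$$
\mathrm P(X_{\hat\tau}<q_j)\le C_r\Big\{\ell_j^{2r}\Big(2^{-j}+\frac{L_n}{n}\Big)^r+\mu\Big(\frac{n}{C_r\ell_j^2}\Big)\Big\}.
$$

Summing over the levels gives the inequality behind all our rates.

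**Proposition 2.** *Let $p\ge1$ be an integer and $\kappa\in(0,1)$. There are $C$ and $n_0$, depending only on $p$ and $\kappa$, with the following property. If $n\ge n_0$, $\mu_{\mathrm P}\le\mu$ and $L_n\le n^{1-\kappa}$, then for every $z\ge0$*
$$
\mathrm E(z-X_{\hat\tau})_+\le C\sum_{j\ge0:\ 2^j\le n^{\kappa/2}}2^{-pj}(z-q_j)_+\ +\ z\big\{n^{-p}+C\mu(n/C)\big\}. \tag{4}
$$

**Remark 1.**

(i) Neither proposition imposes a tail condition on $G$. The integers $r$ and $p$ enter only the analysis, which is why the rule needs no tuning.

(ii) Relaxing a rank threshold over time is classical. For independent data it keeps moments of the selected rank bounded; see Chow et al. (1964), Mucci (1973) and Gianini and Samuels (1976). This idea is what removes the logarithms in (1). The block thresholds and the allocation of windows make it work under unknown dependence.

(iii) Describing dependent extremes through quantiles of maxima is familiar from the theory of phantom distribution functions (O'Brien, 1987; Doukhan et al., 2015).

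## 3 Main Results

**First order asymptotics.** Recall that $U$ is *slowly varying* if $U(tx)/U(t)\to1$ as $t\to\infty$ for every $x>0$. This holds throughout the Gumbel and reverse-Weibull domains. It also holds for some distributions in no domain of attraction, such as the geometric.

**Theorem 1 (first order asymptotics).**

*(i) If $\mathrm P$ is stationary and $X_1$ is bounded, then $\mathcal R_n[\hat\tau;\mathrm P]\to0$.*

*(ii) If $\mathrm P$ is strongly mixing and $M_n/\mathrm EM_n\to1$ in probability, then $\mathcal R_n[\hat\tau;\mathrm P]\to0$.*

*(iii) Let $U$ be slowly varying, let $\mu$ be a mixing rate tending to zero, and put $\mathcal P=\mathcal P(\{G\},\mu)$. The following are equivalent:*
$$
\text{(a) }\ \frac{U(n/L_n)}{U(n)}\to1;\qquad \text{(b) }\ \mathcal R_n[\hat\tau;\mathcal P]\to0;\qquad \text{(c) }\ \mathcal R_n^\circ[\mathcal P]\to0 .
$$

For $\mu\equiv0$, condition (a) is automatic. This recovers the first order optimality in Theorem 1 of GZ, now with a rule that does not depend on $G$.

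**Relative regret bounds.** We keep the inequalities that define the classes of GZ and drop their other requirements: continuity, membership in a domain of attraction, and the auxiliary conditions (13) of that paper. Constants $t_0>1$ and $x_0\ge1$ are fixed and common to all members of a class.

**Definition 1.** For $A,\beta>0$, the class $\mathcal G_\beta(A)$ consists of the distributions satisfying
$$
U(tx)\le U(t)\Big(1+\frac{A\ln x}{(\ln t)^\beta}\Big),\qquad t\ge t_0,\ x\ge x_0 .
$$

**Definition 2.** For $A,\alpha>0$, the class $\mathcal W_\alpha(A)$ consists of the distributions with $U(\infty)<\infty$ and
$$
1-\frac{U(t)}{U(\infty)}\le At^{-1/\alpha},\qquad t\ge t_0 .
$$

In the second definition, GZ describe the range of $t$ through the distance of $U(t)$ from the endpoint. We use $t_0$ so that the range is uniform over the class.

In the next two theorems and in Corollary 1, $\kappa\in(0,1)$ is fixed and we assume
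$$
n\ge n_0,\qquad L_n\le n^{1-\kappa}. \tag{5}
$$
Here $n_0$ depends only on $\kappa$ and the parameters of the class. In particular, $\mu$ is allowed to depend on $n$.

**Theorem 2 (regret bound for $\mathcal G_\beta(A)$).** *Under (5),*
$$
\mathcal R_n[\hat\tau;\mathcal P(\mathcal G_\beta(A),\mu)]\le C\phi_n,\qquad \phi_n:=\min\Big\{1,\frac{A\ln(1+L_n)}{(\ln n)^\beta}\Big\},
$$
*where $C$ depends only on $\beta$, $\kappa$ and $x_0$.*

**Theorem 3 (regret bound for $\mathcal W_\alpha(A)$).** *Under (5),*
$$
\mathcal R_n[\hat\tau;\mathcal P(\mathcal W_\alpha(A),\mu)]\le C\Big\{A\Big(\frac{L_n}{n}\Big)^{1/\alpha}+\mu(n/C)\Big\},
$$
*where $C$ depends only on $\alpha$ and $\kappa$.*

**Lower bounds on the minimax relative regret.** The next result applies to any prescribed marginal. Its two parts correspond to two obstacles: clusters of high values, and rare long periods in which high values are absent.

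**Theorem 4 (lower bounds for a given marginal).** *There is an absolute constant $c>0$ such that the following hold for every $G$ and every mixing rate with $L_n\le n/4$.*

*(i) Let $d_1,\dots,d_4$ be integers in $[1,L_n]$, and put*
$$
\pi_i=1-\exp\Big(-\frac{d_1+\dots+d_i}{4n}\Big),\qquad u_i=U(1/\pi_i).
$$
*Some $\mathrm P\in\mathcal P(\{G\},\mu)$ satisfies*
$$
\inf_\tau\mathrm E[M_n-X_\tau]\ge c\min\{u_1-u_2,\ u_3-u_4\}.
$$

*(ii) Some $\mathrm P\in\mathcal P(\{G\},\mu)$ satisfies*
$$
\inf_\tau\mathrm E[M_n-X_\tau]\ge c\,\mu(2n)\min\{U(8/3)-U(2),\ U(8/5)-U(4/3)\}.
$$

**Corollary 1 (lower bounds for the two classes).** *Under (5),*
$$
\mathcal R_n^\circ[\mathcal P(\mathcal G_\beta(A),\mu)]\ge c_1\phi_n,\qquad
\mathcal R_n^\circ[\mathcal P(\mathcal W_\alpha(A),\mu)]\ge c_2\Big\{A\Big(\frac{L_n}{n}\Big)^{1/\alpha}+\mu(2n)\Big\},
$$
*where $c_1>0$ is absolute and $c_2>0$ depends only on $\alpha$ and $A$.*

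Under (5), the upper and lower bounds for $\mathcal G_\beta(A)$ always have the same order. Those for $\mathcal W_\alpha(A)$ are both of order $A(L_n/n)^{1/\alpha}+\mu(n)$ in each of the following cases:

- $\alpha\ge1$, because $\mu(n/C)\le L_n/n$ for large $n$;
- $\mu(k)=O(\mu(2k))$;
- $\mu$ decays faster than every power.

In these cases $\hat\tau$ is rate-optimal, and knowledge of the entire law improves the worst-case regret by at most a constant factor.

**Remark 2.** For $\mathcal W_\alpha(A)$, and for $\mathcal G_\beta(A)$ with $\beta\ge1$, the proof also gives these lower rates for a single continuous marginal in the corresponding domain of attraction. So in these cases they do not result from our enlargement of the classes.

**Regret for an individual sequence.** A given sequence may have much shorter clusters than its mixing rate permits. Since (4) involves the actual quantiles $q_j$, the rule benefits from this automatically.

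Recall that $G$ has *extreme value index* $\gamma$ if, for some positive function $a$,
$$
\frac{U(tx)-U(t)}{a(t)}\to\frac{x^\gamma-1}{\gamma},\qquad x>0, \tag{6}
$$
with limit $\ln x$ when $\gamma=0$. The sequence then has *extremal index* $\theta$ if $\mathrm P\{M_n\le U(n/x)\}\to e^{-\theta x}$ for all $x>0$ (Leadbetter, 1983).

**Theorem 5 (positive extremal index).** *Suppose that $G$ has extreme value index $\gamma<1$, that the sequence has extremal index $\theta>0$, and that $\mu_{\mathrm P}(k)=O(k^{-\nu})$ for some $\nu>\max(0,-\gamma)$. Then, for large $n$ and with constants depending on $\mathrm P$,*
$$
c\,a(n)\le\inf_\tau\mathrm E[M_n-X_\tau]\le\mathrm E[M_n-X_{\hat\tau}]\le C\,a(n).
$$

## 4 Examples and Discussion

**Minimax rates.** For fixed class parameters, Theorems 2 and 3 and Corollary 1 give the following exact orders. The rule $\hat\tau$ attains all of them simultaneously.

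| Mixing rate | Order of $L_n$ | $\mathcal G_\beta(A)$ | $\mathcal W_\alpha(A)$ |
|---|---|---|---|
| independent, or $m$-dependent with $m$ fixed | $1$ | $(\ln n)^{-\beta}$ | $n^{-1/\alpha}$ |
| $\mu(k)=\exp(-k^\rho)$, $\rho>0$ | $(\ln n)^{1/\rho}$ | $(\ln n)^{-\beta}\ln\ln n$ | $\big((\ln n)^{1/\rho}/n\big)^{1/\alpha}$ |
| $\mu(k)=k^{-\nu}$, $\nu>0$ | $n^{1/(1+\nu)}$ | $\min\{1,(\ln n)^{1-\beta}\}$ | $n^{-\nu/((1+\nu)\alpha)}+n^{-\nu}$ |

The second rate in (1) is therefore the minimax rate under geometric mixing. Under polynomial mixing there is a transition at $\alpha=1/(1+\nu)$: clusters of high values determine the rate above this point, and rare long periods of low values determine it below.

**Exponential marginals.** Here $U(t)=\ln t$, and condition (a) of Theorem 1 reads $\ln L_n=o(\ln n)$. This is equivalent to $\mu$ decaying faster than every power. At any polynomial mixing rate, the worst-case relative regret stays bounded away from zero even if the law is known. By contrast, condition (a) holds for every bounded marginal whenever $\mu(k)\to0$.

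**Limitations.** We have not optimized constants. The least favourable laws in Theorem 4 depend on $n$. The rates are proved only under (5), and for $\alpha<1$ and an irregular $\mu$, the terms $\mu(n/C)$ and $\mu(2n)$ may leave a gap.

## 5 Auxiliary Results and Proofs

### 5.1 Auxiliary results and facts

**Quantiles.** For $t>1$ we have $\mathrm P\{X_1>U(t)\}\le1/t\le\mathrm P\{X_1\ge U(t)\}$. If $V$ is uniform on $(0,1)$, then $U(1/V)$ has distribution $G$. Taking expectations in $M_n\le U(n)+\sum_{t=1}^n(X_t-U(n))_+$ gives, under any dependence,
$$
\mathrm EM_n\le\int_0^1U(n/v)\,\mathrm dv. \tag{7}
$$
If $U$ is slowly varying, the right side is $(1+o(1))U(n)$ by Karamata's theorem.

Under (6), the function $a$ is regularly varying with index $\gamma$. Moreover, with $\gamma_\pm=\max(\pm\gamma,0)$, for each $\varepsilon>0$ there are $C$ and $t_1$ such that, for $x\ge1$,
$$
\begin{aligned}
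U(tx)-U(t)&\le Ca(t)x^{\gamma_++\varepsilon}&&\text{if }t\ge t_1,\\
U(t)-U(t/x)&\le Ca(t)x^{\gamma_-+\varepsilon}&&\text{if }t/x\ge t_1 .
\end{aligned}\tag{8}
$$
See de Haan and Ferreira (2006, Theorem B.2.18).

**Mixing.** Let $k_n$ attain the minimum in (2). Directly from that definition,
$$
k_n\le L_n,\qquad \mu(x)\le\frac{L_n}{n}\ \ (x\ge k_n),\qquad \mu(k)\ge\frac{(L_n-k)_+}{n}\ \ (k=1,2,\dots). \tag{9}
$$
Also, $L_n=o(n)$ if $\mu(k)\to0$. The next two lemmas assume $\mu_{\mathrm P}\le\mu$.

**Lemma 1.** *For $b\le n$ we have $q(b)\ge U(b/(8L_n))$. Consequently*
$$
q_j\ge U(t_{n,j}),\qquad t_{n,j}:=\frac{n}{2^{j+5}L_n}.
$$

*Proof.* Put $t=b/(8L_n)$. We may assume $t>1$. Let $e_s$ be the probability that the $s$ variables $X_1,X_{1+k_n},\dots,X_{1+(s-1)k_n}$ are all less than $U(t)$. Then $e_0=1$ and $e_{s+1}\le(1-1/t)e_s+\mu(k_n)$, so $e_s\le e^{-s/t}+t\mu(k_n)$. Taking $s=\lceil b/k_n\rceil$ and using (9),
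$$
\mathrm P\{M_b<U(t)\}\le e^{-8}+1/8<1/4 .
$$
The second claim follows from $b_j>n2^{-j-2}$. ∎

The following lemma is a simple relative of the Fuk–Nagaev inequalities in Rio (2017, Chapter 6). Its proof uses the standard median-of-means grouping; see Lovas and Tukora (2026) for that method under strong mixing.

**Lemma 2.** *Consider $K$ consecutive blocks of length $b$, with $w:=Kb\le n$. Let $Z_i\in\{0,1\}$ be a function of the observations in block $i$. For each integer $r\ge1$ there is $C_r'$, depending only on $r$, such that*
$$
\mathrm P\Big\{\sum_{i=1}^K(Z_i-\mathrm EZ_i)\ge\frac K4\Big\}\le C_r'\Big\{\Big(\frac{b+L_n}{w}\Big)^r+\mu\Big(\frac{w}{64r}\Big)\Big\}.
$$

*Proof.* Put $R=32r$. If $K<R$, then $b/w>1/R$ and the claim is trivial. Otherwise divide the blocks into $R$ consecutive groups whose sizes lie in $[K/(2R),2K/R]$. Call a group of size $s$ *bad* if its centred sum is at least $s/8$.

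For fixed $i$, at most $3+2k_n/b$ indices $i'$ satisfy $|i-i'|<1+k_n/b$. For these, $|\operatorname{cov}(Z_i,Z_{i'})|\le1/4$. For all other $i'$ the covariance is at most $\mu(k_n)$ in absolute value. The sum over a group therefore has variance at most $s(1+k_n/b)+s^2\mu(k_n)$. By Chebyshev's inequality and (9), each group is bad with probability at most
$$
64\Big(\frac{b+k_n}{sb}+\mu(k_n)\Big)\le\delta:=192R\,\frac{b+L_n}{w}.
$$

If the total centred sum is at least $K/4$, the bad groups contain at least $K/8$ blocks. There are then at least $R/16=2r$ bad groups, and $r$ of them are pairwise non-adjacent. Non-adjacent groups are separated by at least $w/(2R)=w/(64r)$ observations. Applying the mixing inequality $r-1$ times shows that $r$ specified non-adjacent groups are all bad with probability at most $\delta^r+(r-1)\mu(w/(64r))$. There are at most $2^R$ choices of these groups. ∎

**A decision at the midpoint.** Put $h=\lfloor n/2\rfloor$ and $M'=\max_{h<t\le n}X_t$.

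**Lemma 3.** *Let $u_1\ge u_2\ge u_3\ge u_4$ and $g=\min\{u_1-u_2,u_3-u_4\}$. For any event $B\subseteq\{u_3\le M_h\le u_2\}$ and any $\tau$,*
$$
\mathrm E[M_n-X_\tau]\ge g\big\{\mathrm P(B,\ \tau\le h,\ M'\ge u_1)+\mathrm P(B,\ \tau>h,\ M'\le u_4)\big\}.
$$

*Proof.* The two events are disjoint. On the first, $M_n\ge u_1$ and $X_\tau\le u_2$. On the second, $M_n\ge u_3$ and $X_\tau\le u_4$. Elsewhere $M_n-X_\tau\ge0$. ∎

### 5.2 Proofs

**Proof of Proposition 1.** For all $y$ and $y'$,
$$
\{X_{\hat\tau}<y\}\subseteq\{T_j<y\}\cup\{T_j>y'\}\cup\{X_t<y'\text{ for all }t\in W_j\}. \tag{10}
$$
Indeed, outside the right side some observation in $W_j$ reaches $T_j$. The rule then stops in a window $W_i$ with $i\le j$, and $X_{\hat\tau}\ge T_i\ge T_j\ge y$.

If $w_j<b_j$, then $\ell_j^22^{-j}>1/5$, and the proposition holds with $C_r\ge5^r$. Assume $w_j\ge b_j$. Take $y=q_j$, and choose $y'$ such that
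$$
\mathrm P(M_{b_j}>y')\le1/4\le\mathrm P(M_{b_j}\ge y').
$$
Each event on the right of (10) implies a deviation of the kind in Lemma 2:

- In the first, more than half of the $2^j$ training blocks have maximum below $q_j$. Each does so with probability at most $1/4$.
- In the second, at least half of them have maximum above $y'$. Each does so with probability at most $1/4$.
- In the third, all of $\lfloor w_j/b_j\rfloor$ consecutive blocks in $W_j$ have maximum below $y'$. Each does so with probability at most $3/4$.

In each case the blocks have total length $w\ge w_j/2\ge n/(80\ell_j^2)$. Hence $(b_j+L_n)/w\le80\ell_j^2(2^{-j}+L_n/n)$, and three applications of Lemma 2 finish the proof. ∎

**Proof of Proposition 2.** Let $l=\lceil2p/\kappa\rceil$ and $j_*=\lfloor J/l\rfloor$. Then
$$
2^{pj_*}\le n^{\kappa/2},\qquad 2^{-j_*}\le8n^{-1/l}.
$$
In particular, $L_n/n\le2^{-pj}\le2^{-j}$ for $j\le j_*$.

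Apply Proposition 1 with $r=p+1$ and use $\ell_j\le j+1$. For large $n$ we have $n/(C_r(J+1)^2)\ge n^{1-\kappa}\ge L_n$, so by (9) the mixing term is at most $L_n/n$. Thus
$$
\mathrm P(X_{\hat\tau}<q_j)\le C2^{-pj},\qquad j\le j_* .
$$
Next apply it at $j_*$ with $r=pl+1$. Since $\ell_{j_*}\le l$ by (3), for large $n$
$$
\mathrm P(X_{\hat\tau}<q_{j_*})\le C_r(16l^2)^rn^{-p-1/l}+C_r\,\mu\Big(\frac{n}{C_rl^2}\Big)\le n^{-p}+C\mu(n/C).
$$
Finally, considering the least $j\le j_*$ with $X_{\hat\tau}\ge q_j$, if there is one, gives
$$
(z-X_{\hat\tau})_+\le(z-q_0)_++\sum_{j<j_*}(z-q_{j+1})_+\mathbf 1\{X_{\hat\tau}<q_j\}+z\,\mathbf 1\{X_{\hat\tau}<q_{j_*}\}.
$$
Taking expectations proves (4). ∎

**Proof of Theorem 1.** The last step uses Theorem 4, whose proof below is independent of this one.

$1^0$. *Part (i).* Since $\mathrm EM_n\ge\mathrm EX_1>0$, it suffices to show that $\mathrm E[M_n-X_{\hat\tau}]\to0$. By ergodic decomposition and bounded convergence, we may assume that $\mathrm P$ is ergodic.

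Fix $y<\operatorname{ess\,sup}X_1$. Choose $b=2^i$, $i\ge1$, with $\mathrm P(M_{b/2}<y)<1/4$. Put $j=J-i$ and $y'=U(4b)$. Then $b_j=b$, and $w_j\to\infty$ by (3). We show that each event on the right of (10) has probability tending to zero.

A training block with maximum below $y$ contains at least $b/2$ intervals of length $b/2$ with the same property. By the ergodic theorem, the proportion of such blocks has upper limit at most $2\mathrm P(M_{b/2}<y)<1/2$ almost surely. Similarly, the proportion of blocks with maximum above $y'$ has upper limit at most $b\,\mathrm P(X_1>y')\le1/4$. The third event has probability $\mathrm P(M_{w_j}<y')$, which tends to zero because $\mathrm P(X_1\ge y')>0$.

Hence $\mathrm P(X_{\hat\tau}<y)\to0$. Letting $y$ increase to $\operatorname{ess\,sup}X_1$ proves (i).

$2^0$. *A common bound.* Suppose $\mu(k)\to0$ and $j$ is fixed. Proposition 1 with $r=1$ gives, uniformly over laws with $\mu_{\mathrm P}\le\mu$,
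$$
\mathrm EX_{\hat\tau}\ge q_j\big\{1-C_1(j+1)^22^{-j}-o(1)\big\}. \tag{11}
$$

$3^0$. *Part (ii).* Write $m(b)=\mathrm EM_b$. The variables $M_b/m(b)$ are non-negative, have mean one, and tend to one in probability. They therefore converge in $L^1$. For every fixed integer $K$,
$$
m(Kb)\le m(b)+K\,\mathrm E(M_b-m(b))_+=(1+o(1))m(b).
$$
Also $q(b)/m(b)\to1$. As $b_j\le n\le2^{j+2}b_j$, it follows that $q_j/m(n)\to1$ for fixed $j$. Use (11) with $\mu=\mu_{\mathrm P}$, and then let $j\to\infty$.

$4^0$. *Part (iii).* Assume (a). By Lemma 1 and slow variation, $q_j\ge(1-o(1))U(n)$ for fixed $j$. By (7), $\mathrm EM_n\le(1+o(1))U(n)$. Both bounds are uniform on $\mathcal P$, so (11) yields (b). Clearly (b) implies (c).

Suppose (a) fails. Then for some $\varepsilon>0$ we have $U(n/L_n)\le(1-2\varepsilon)U(n)$ along a subsequence, to which we restrict $n$. Let $D=\lfloor L_n\rfloor$, and let $d$ be the least positive integer with $U(n/d)\le(1-\varepsilon)U(n)$. Since $n/L_n\to\infty$, slow variation gives $U(n/D)\sim U(n/L_n)$. Thus $2\le d\le D$ for large $n$. It also gives $U(n/d)\sim U(n/(d-1))$, so $U(n/d)/U(n)\to1-\varepsilon$.

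Apply Theorem 4(i) with $(d_1,\dots,d_4)=(1,d,d,D)$. By slow variation again,
$$
u_1\sim U(n),\qquad u_2\sim u_3\sim U(n/d),\qquad u_4\sim U(n/L_n).
$$
Both gaps are at least $(\varepsilon-o(1))U(n)$. Together with (7), this contradicts (c). ∎

**Proof of Theorem 2.** By monotonicity of $U$ and Definition 1,
$$
U(tx)-U(t)\le U(t)\frac{A\ln(x_0x)}{(\ln t)^\beta},\qquad t\ge t_0,\ x\ge1 .
$$
Inserting this into (7) gives $\mathrm EM_n\le U(n)\{1+A(1+\ln x_0)(\ln n)^{-\beta}\}$.

Apply (4) with $p=1$ and $z=U(n)$. For large $n$, every index in the sum satisfies $t_{n,j}\ge n^{\kappa/3}\ge t_0$. By Lemma 1,
$$
(z-q_j)_+\le U(n)-U(t_{n,j})\le U(n)\Big(\frac3\kappa\Big)^\beta\frac{A\ln(x_02^{j+5}L_n)}{(\ln n)^\beta}.
$$
By (9), the last term in (4) is at most $CU(n)n^{-\kappa}$. Consequently, for large $n$,
$$
\mathrm EX_{\hat\tau}\ge(1-\eta)U(n),\qquad \mathrm EM_n\le(1+\eta)U(n),\qquad \eta:=\frac{CA\ln(1+L_n)}{(\ln n)^\beta}.
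$$
The relative regret is therefore at most $\min\{1,2\eta\}$. ∎

**Proof of Theorem 3.** Apply (4) with $z=U(\infty)$ and $p=\lceil1/\alpha\rceil+1$. As above, $t_{n,j}\ge t_0$ throughout the sum. Lemma 1 and Definition 2 give
$$
(z-q_j)_+\le zA(2^{j+5}L_n/n)^{1/\alpha}.
$$
The series $\sum_j2^{-j(p-1/\alpha)}$ converges, and $n^{-p}\le An^{-1/\alpha}$ for large $n$. Since $\mathrm EM_n\le z$,
$$
\mathcal R_n[\hat\tau;\mathrm P]\le1-\frac{\mathrm EX_{\hat\tau}}{z}\le C\big\{A(L_n/n)^{1/\alpha}+\mu(n/C)\big\}.\qquad ∎
$$

**Proof of Theorem 4.** Both constructions are variants of the usual moving-maximum model for clustered extremes. Note that $1\le L_n\le n/4$ forces $n\ge4$.

$1^0$. *Construction for (i).* Independently for each $s\in\mathbb Z$ and $i\in\{1,2,3,4\}$, place a mark of type $i$ at time $s$ with probability $1-e^{-1/(4n)}$. This mark is *active* at times $s,\dots,s+d_i-1$. Let $S_t$ be the smallest type active at time $t$, with $S_t=5$ if no mark is active. Then $\mathrm P(S_t\le i)=\pi_i$.

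Put $\pi_0=0$ and $\pi_5=1$. Using independent auxiliary uniform variables, draw $V_t$ uniformly from $(\pi_{S_t-1},\pi_{S_t})$, and set $X_t=U(1/V_t)$. The sequence is stationary. Its marginal is $G$, because $V_t$ is uniform on $(0,1)$. Moreover,
$$
S_t=1\Rightarrow X_t\ge u_1,\qquad S_t=3\Rightarrow u_3\le X_t\le u_2,\qquad S_t=5\Rightarrow X_t\le u_4 .
$$

$2^0$. *The mixing rate.* Let $D=\max_id_i$ and $k\ge1$. Construct $(X'_t)_{t\ge k}$ in the same way after erasing all marks at times $s\le0$. This sequence is independent of $(X_t)_{t\le0}$. It equals $(X_t)_{t\ge k}$ unless there is a mark in $(k-D,0]$, which has probability at most $(D-k)_+/n$.

Take $B\in\sigma(X_t,t\le0)$ and $F\in\sigma(X_t,t\ge k)$, and let $F'$ be the event corresponding to $F$ for $X'$. Then
$$
|\operatorname{cov}(\mathbf 1_B,\mathbf 1_F)|=\big|\mathrm E[(\mathbf 1_B-\mathrm P(B))(\mathbf 1_F-\mathbf 1_{F'})]\big|\le\frac{(D-k)_+}{n}\le\mu(k), \tag{12}
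$$
where the last inequality follows from (9). Hence $\mu_{\mathrm P}\le\mu$.

$3^0$. *The regret.* Now let $B$ be the event that $(-n,h]$ contains at least one mark, and that all its marks have type 3 and lie in $[1,n/4]$. Let $F_1$ be the event that $(h,n]$ contains a mark of type 1, and $F_0$ the event that it contains no mark. All three probabilities are bounded below by positive absolute constants.

On $B$ we have $u_3\le M_h\le u_2$. Since $D\le n/4$, on $B$ no mark placed by time $h$ is active after time $h$. Thus $M'\ge u_1$ on $B\cap F_1$, and $M'\le u_4$ on $B\cap F_0$. Each of $F_0,F_1$ is independent of the marks and auxiliary variables up to time $h$, which determine $B$ and $\{\tau\le h\}$. Lemma 3 gives
$$
\mathrm E[M_n-X_\tau]\ge g\,\mathrm P(B)\min\{\mathrm P(F_0),\mathrm P(F_1)\}. \tag{13}
$$
This proves (i).

$4^0$. *Part (ii).* Assume $\mu(2n)>0$, since otherwise an independent sequence suffices. Use marks of one type, placed independently with probability $\mu(2n)/(16n)$ and active for $2n$ steps. Independently, let $Y_t$ be i.i.d., taking the values $1,2,3$ with probabilities $1/n,\ 1/n,\ 1-2/n$. Put $S_t=Y_t$ if a mark is active at $t$, and $S_t=0$ otherwise. Then $\mathrm P(S_t\ne0)\le1/8$.

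For $i=1,2,3$ let $I_i=(i/4,\ i/4+\mathrm P(S_t=i))$, and let $I_0$ be the rest of $(0,1)$. Draw $V_t$ uniformly from $I_{S_t}$, again with independent auxiliary variables, and set $X_t=U(1/V_t)$. This sequence is stationary with marginal $G$. The argument for (12) gives
$$
\mu_{\mathrm P}(k)\le(2n-k)_+\frac{\mu(2n)}{16n}\le\mu(k).
$$

Take $(u_1,u_2,u_3,u_4)=(U(8/3),U(2),U(8/5),U(4/3))$. The states $1$, $2$ and $3$ imply $X_t\ge u_1$, $u_3\le X_t\le u_2$ and $X_t\le u_4$, respectively.

Let $B$ be the event that $(-n,0]$ contains a mark and $\min_{1\le t\le h}Y_t=2$. Then $\mathrm P(B)\ge c\mu(2n)$, and on $B$ we have $S_t=Y_t$ for all $1\le t\le n$. Let $F_1$ and $F_0$ be the events that $\min_{h<t\le n}Y_t$ equals $1$ and $3$, respectively. Their probabilities are bounded below by positive absolute constants. Inequality (13) applies as before and proves (ii). ∎

**Proof of Corollary 1.** Put $D=\lfloor L_n\rfloor$. Under (5), $\pi_i=(1+o(1))(d_1+\dots+d_i)/(4n)$, uniformly in $\mu$ and in the durations $d_i$.

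$1^0$. *The class $\mathcal W_\alpha(A)$.* Take $U(t)=(1+At^{-1/\alpha})^{-1}$ for $t>1$. This defines a continuous distribution in $\mathcal W_\alpha(A)$ and in the reverse-Weibull domain, with $\mathrm EM_n\le1$. With all $d_i=D$,
$$
1-u_i=(1+o(1))A\big(iD/(4n)\big)^{1/\alpha}.
$$
Theorem 4(i) gives the lower bound $cA(L_n/n)^{1/\alpha}$. Since $U$ is strictly increasing, Theorem 4(ii) gives the lower bound $c\mu(2n)$. The larger of two numbers is at least half their sum.

$2^0$. *The class $\mathcal G_\beta(A)$.* Let $d=\lfloor\sqrt D\rfloor$ and $(d_1,\dots,d_4)=(1,d,d,D)$, and write $s_i=\ln(1/\pi_i)$. Then
$$
s_1-s_2=\ln(1+d)+o(1),\qquad s_3-s_4\ge\ln(1+d/3)-o(1).
$$
We have $\ln(1+d/3)\ge\frac13\ln(1+d)\ge\frac1{12}\ln(1+L_n)$, and $\pi_4\le4D\pi_1$. Hence, for large $n$,
$$
\min\{s_1-s_2,\ s_3-s_4\}\ge\tfrac1{13}\ln(1+L_n),\qquad s_1-s_4\le2\ln(1+L_n). \tag{14}
$$
Put $\lambda=As_1^{-\beta}$ and define the marginal by
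$$
U(e^s)=1+\lambda\min\{(s-s_4)_+,\ s_1-s_4\},\qquad s>0 .
$$
For $\ln t\le s_1$ we have $U(t)\ge1$ and $U(tx)-U(t)\le\lambda\ln x\le A\ln x/(\ln t)^\beta$. For $\ln t>s_1$ the difference vanishes. So this marginal belongs to $\mathcal G_\beta(A)$. By Theorem 4(i) and (14),
$$
\mathcal R_n^\circ\ge\frac{c\lambda\ln(1+L_n)}{1+2\lambda\ln(1+L_n)}.
$$
Since $\lambda\sim A(\ln n)^{-\beta}$, the corollary follows.

$3^0$. *The fixed marginals of Remark 2.* For $\beta\ge1$ take $U(e^s)=f(s)$, where
$$
f(s)=(1+s)^{\min(A,1)}\ \ \text{if }\beta=1,\qquad f(s)=1+A\int_0^s(1+v)^{-\beta}\,\mathrm dv\ \ \text{if }\beta>1 .
$$
In both cases $f$ is strictly increasing and concave, with $f'(s)/f(s)\le As^{-\beta}$. The marginal is therefore continuous and belongs to $\mathcal G_\beta(A)$. It is in the Gumbel domain because $f'(s+v)/f'(s)\to1$ locally uniformly in $v$.

By (14), both gaps in Theorem 4(i) are at least $f'(s_1)\ln(1+L_n)/13$. By (7), $\mathrm EM_n\le(1+o(1))f(\ln n)$. Finally, $f'(s_1)/f(\ln n)\ge c(\ln n)^{-\beta}$ with $c=c(A,\beta)$. ∎

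**Proof of Theorem 5.** Take $\mu=\mu_{\mathrm P}$.

$1^0$. *Upper bound.* We have $L_n=O(n^{1/(1+\nu)})$, so Proposition 2 applies with some $\kappa$. Choose $\varepsilon>0$ with $\gamma_++\varepsilon<1$ and $\gamma_-+\varepsilon<\nu$, and an integer $p>\gamma_-+\varepsilon$.

Since $\mathrm P\{M_b\le U(\theta b/2)\}\to e^{-2}<1/4$, we have $q(b)\ge U(\theta b/2)$ for large $b$. Thus, for large $n$ and every index $j$ in (4), inequality (8) gives
$$
(U(n)-q_j)_+\le U(n)-U(\theta n2^{-j-3})\le Ca(n)2^{j(\gamma_-+\varepsilon)}.
$$
Taking $t=n$ and $x=n/t_1$ in the second line of (8), and using $a(n)n^{\gamma_-+\varepsilon}\to\infty$, we also get $U(n)=O(a(n)n^{\gamma_-+\varepsilon})$. Hence (4) yields $\mathrm E(U(n)-X_{\hat\tau})_+=O(a(n))$. By (7) and (8),
$$
\mathrm EM_n-U(n)\le Ca(n)\int_0^1v^{-\gamma_+-\varepsilon}\,\mathrm dv=O(a(n)).
$$
Adding the two bounds proves the upper bound.

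$2^0$. *Lower bound.* Use Lemma 3 with $u_i=U(n/i)$ and $B=\{u_3\le M_h\le u_2\}$. By (6), $g\ge ca(n)$ for large $n$. By monotonicity and the definition of $\theta$, we have $\mathrm P(M_m\le u_i)\to e^{-\theta i/2}$ whenever $m\sim n/2$. In particular,
$$
\liminf_n\mathrm P(B)\ge e^{-\theta}-e^{-3\theta/2}>0 .
$$
Let $k=\lfloor\sqrt n\rfloor$ and $M''=\max_{h+k\le t\le n}X_t$. For every $\tau$,
$$
\begin{aligned}
\mathrm P(B,\tau\le h,M'\ge u_1)&\ge\mathrm P(B,\tau\le h)\,\mathrm P(M''>u_1)-\mu(k),\\
\mathrm P(B,\tau>h,M'\le u_4)&\ge\mathrm P(B,\tau>h)\,\mathrm P(M''\le u_4)-\mu(k)-4k/n .
\end{aligned}
$$
The sum of the right sides is at least $\mathrm P(B)\min\{1-e^{-\theta/2},e^{-2\theta}\}-o(1)$, uniformly in $\tau$. Lemma 3 completes the proof. ∎
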